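\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the Bernstein--von Mises theorem\\ for prequential posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prequential posterior weights a prior by the accumulated one-step-ahead loss of a forecasting model. Sinha Roy, Everitt, Robert and Dutta gave a Bernstein--von Mises theorem for such posteriors that allows misspecification and strong temporal dependence. Their argument rests on a uniform law of large numbers for martingales and on two general theorems of Miller. We prove the whole theorem directly, in about a page and a half. The main observation is that Taylor's formula at the empirical minimizer, which is needed in any case for the Gaussian limit, already forces this minimizer to be consistent once the loss converges at rational parameter values. Only a scalar strong law is therefore needed, and the Lipschitz assumption of the original theorem can be deleted. An example shows that the uniform law can fail under the hypotheses of the theorem.
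\end{abstract}

\section{Introduction}

Many forecasting models can be simulated but have no usable likelihood. Generalized Bayesian inference \cite{BHW} deals with this by putting a loss in place of the negative log-likelihood. For a time series, the prequential approach of Dawid \cite{Dawid} suggests adding up the losses of successive one-step-ahead forecasts. Sinha Roy, Everitt, Robert and Dutta \cite{SERD} call the resulting distribution the \emph{prequential posterior}. Their main result \cite[Theorem 4]{SERD} is a Bernstein--von Mises (BvM) theorem with four almost sure conclusions: consistency of the loss minimizer, concentration of the posterior, a Laplace formula for its normalizing constant, and a Gaussian limit in total variation.

The proof in \cite{SERD} has several layers. It quotes a martingale uniform law of large numbers (ULLN) from Skouras and Dawid \cite{SD}, which works with suprema and infima of the losses over small balls. From this it derives uniform convergence of the normalized loss, and then consistency of the minimizer. Theorem 6 of Miller \cite{Miller} next supplies an expansion with a cubic remainder. Finally, Theorem 4 of \cite{Miller}, proved by generalized dominated convergence, is adapted to a data-dependent normalization. The same two theorems of Miller underlie an earlier result for reinforcement learning \cite{SERDrl}.

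Alternatives are known for parts of this chain. Miller's Theorem 5, applied to scoring rule posteriors in \cite{PKD}, starts from pointwise convergence. It relies on a further result \cite[Theorem 7]{Miller}, which uses derivative bounds to recover uniform convergence of the loss, its gradient and its Hessian. Lee and Song \cite{LS} replace the cubic remainder by local control of the Hessian, but obtain consistency from a ULLN for stationary ergodic sequences. Consistency theorems that dispense with uniform convergence, such as those in \cite[Section 5]{BST}, still ask for bounds on extrema of the criterion over sets of parameters.

In this note we avoid such bounds. The hypotheses of the theorem place the minimizer $\hat\theta_T$ of the normalized loss $\bar L_T$ in an open convex set on which the Hessians are bounded. For any two points $r,s$ of that set, Taylor's formula gives
\[
\bar L_T(s)\le \bar L_T(r)+C\,|s-\hat\theta_T|^2 .
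\]
The loss is evaluated here only at the fixed points $r$ and $s$, so a scalar strong law is enough to pass to the limit. Consistency follows at once, and the same Taylor formula gives the Gaussian limit. The note contributes:
\begin{enumerate}
\item A complete proof of \cite[Theorem 4]{SERD} from $L^2$ martingale convergence, Kronecker's lemma, Taylor's formula and dominated convergence.
\item The removal of the Lipschitz assumption A3 from that theorem.
\item An example that meets all twelve assumptions of \cite{SERD}, as printed, and for which the ULLN is false.
\end{enumerate}

The simplification lies in the consistency step, and the other ingredients are known. The scalar strong law goes back to Chow \cite{Chow}. Working on a countable dense set is familiar from convex criteria \cite{AG}, and the idea of letting derivative bounds strengthen pointwise convergence is in \cite[Theorem 7]{Miller}. Our last step is the classical Laplace method, as in Walker \cite{Walker}. It uses the Hessian as in \cite{LS}, and obtains the three statements about the posterior together as in \cite{Miller}.

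Section~\ref{sec:main} sets out the assumptions and results, Section~\ref{sec:example} presents the example, and Section~\ref{sec:conclusion} concludes. The proof of the theorem is in Appendix~\ref{app:proofs}. Appendices~\ref{app:conventions} and~\ref{app:example} discuss the conventions and verify the example.

\section{Asymptotics of prequential posteriors}\label{sec:main}

\subsection{Prequential posteriors}\label{sec:setting}

Let $Y_1,Y_2,\dots$ be random vectors, let $\mathcal F_t$ be generated by $Y_{1:t}=(Y_1,\dots,Y_t)$, and let $P_t$ be the conditional distribution of $Y_t$ given $Y_{1:t-1}$. The parameter space $\Theta\subseteq\mathbb R^p$ carries the Euclidean distance. We write $B_\epsilon(\theta)$ for an open ball and $\|\cdot\|$ for the operator norm.

The loss at time $t$ is a real function $\ell_t(\theta)$ of $\theta\in\Theta$ and $Y_{1:t}$. The symbol $\mathbb E_{t-1}$ means integration of $Y_t$ against $P_t$, so the predictive risk $\ell_t^*(\theta)=\mathbb E_{t-1}\ell_t(\theta)$ is defined for all $\theta$ simultaneously. Given a predictable normalizing sequence $0<A_1\le A_2\le\cdots$ with $A_T\to\infty$, put
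\[
L_T=\sum_{t=1}^T\ell_t,\qquad \bar L_T=\frac{L_T}{A_T},\qquad \bar L_T^*=\frac1{A_T}\sum_{t=1}^T\ell_t^* .
\]
For a prior density $\pi$, the prequential posterior is the density on $\Theta$ given by
\[
\pi_P(\theta\mid y^T)=\frac{\pi(\theta)e^{-L_T(\theta)}}{z_T},\qquad z_T=\int_\Theta \pi(\theta)e^{-L_T(\theta)}\,d\theta .
\]

\subsection{Consistency of the loss minimizer}

We keep the labels of \cite{SERD} and introduce each assumption where it is first needed. All assumptions are required to hold almost surely, and the objects in them, including $\bar L^*$, $\theta^*$, $H^*$ and $E$, may depend on the sample path. Two labels are missing: A3 is never used, and A5, the separability of $\Theta$, is automatic.

\begin{itemize}
\item[\textbf{A1}] $\Theta$ is compact.
\item[\textbf{A2}] The variables $v_t=\mathbb E_{t-1}\sup_{\theta\in\Theta}|\ell_t(\theta)|^2$ satisfy either
\[
\text{(a)}\ \ \sum_{t\ge1}\frac{v_t}{A_t^2}<\infty,\qquad\text{or}\qquad
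\text{(b)}\ \ \Big(\sum_{t=1}^T v_t\Big)^{(1+\epsilon)/2}=O(A_T)\ \text{ for some }\epsilon>0 .
\]
\item[\textbf{A4}] $\bar L_T^*$ converges uniformly on $\Theta$ to a function $\bar L^*$.
\item[\textbf{A6}] Each $\ell_t(\theta)$ is $\mathcal F_t$-measurable, and each $\ell_t$ is continuous on $\Theta$.
\end{itemize}

The first lemma contains all the probability that we need.

\begin{lemma}\label{lem:lln}
Assume A1, A2, A4 and A6. Then $\bar L^*$ is almost surely continuous, and for each fixed $\theta\in\Theta$ we have $\bar L_T(\theta)\to\bar L^*(\theta)$ almost surely.
\end{lemma}

The proof is in Appendix~\ref{app:lln}. As in \cite{SERD}, let $\hat\theta_T$ be a measurable minimizer of $\bar L_T$ on $\Theta$. The next assumptions identify its limit and describe the smoothness of the loss on a set $E\subseteq\Theta$.

\begin{itemize}
\item[\textbf{A7}] There is $\theta^*\in\Theta$ with $\inf_{\Theta\setminus B_\epsilon(\theta^*)}\bar L^*>\bar L^*(\theta^*)$ for every $\epsilon>0$.
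\item[\textbf{A9}] Each $\bar L_T$ is of class $C^3$ on $E$, with third derivatives bounded uniformly in $T$ and $\theta\in E$.
\item[\textbf{A10}] The Hessians $\bar L_T''(\theta^*)$ converge to a positive definite matrix $H^*$.
\item[\textbf{A11}] $E$ is convex and open in $\mathbb R^p$. It contains $\theta^*$, and it contains $\hat\theta_T$ for all large $T$.
\end{itemize}

\begin{lemma}\label{lem:consistency}
Assume A1, A2, A4, A6, A7 and A9--A11. Then $\hat\theta_T\to\theta^*$ almost surely.
\end{lemma}

Appendix~\ref{app:consistency} derives this from the inequality displayed in the introduction.

\begin{remark}
Lemma 3 of \cite{SERD} asserts consistency under A1--A7, without differentiability. Our lemma uses A9--A11 in place of A3. This costs nothing for the BvM theorem, where A9--A11 are assumed anyway.
\end{remark}

\subsection{The Bernstein--von Mises theorem}

The last two assumptions concern the prior and the loss away from its minimizer.

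\begin{itemize}
\item[\textbf{A8}] $\pi$ is a Lebesgue probability density on $\mathbb R^p$, continuous and positive at $\theta^*$.
\item[\textbf{A12}] For every $\epsilon>0$, $\ \liminf_T\inf_{\theta\in\Theta\setminus B_\epsilon(\hat\theta_T)}\{\bar L_T(\theta)-\bar L_T(\hat\theta_T)\}>0$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 4]{SERD}, without A3}]\label{thm:bvm}
Assume A1, A2, A4 and A6--A12. Let $q_T$ be the density of $\sqrt{A_T}(\theta-\hat\theta_T)$ under the prequential posterior. Then, almost surely, $\hat\theta_T\to\theta^*$ and
\begin{gather}
\int_{\Theta\cap B_\epsilon(\theta^*)}\pi_P(\theta\mid y^T)\,d\theta\longrightarrow1\quad\text{for every }\epsilon>0,\label{eq:conc}\\
z_T=(1+o(1))\,\frac{e^{-L_T(\hat\theta_T)}\,\pi(\theta^*)}{(\det H^*)^{1/2}}\Big(\frac{2\pi}{A_T}\Big)^{p/2},\label{eq:laplace}\\
\int_{\mathbb R^p}\big|q_T(x)-\mathcal N(x\mid 0,{H^*}^{-1})\big|\,dx\longrightarrow0 .\label{eq:tv}
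\end{gather}
\end{theorem}

In Appendix~\ref{app:bvm} we read all three statements off a single $L^1$ limit.

\begin{remark}
The conventions $A_T\to\infty$ and $E\subseteq\Theta$ are implicit in \cite{SERD}. Appendix~\ref{app:conventions} shows that the theorem is false if $A_T$ may stay bounded or if $\theta^*$ may lie on the boundary of $\Theta$. It also covers the case where $\theta^*$ is interior but $E$ extends beyond $\Theta$, and shows that no measurable selection theorem is needed.
\end{remark}

\section{An example without a uniform law}\label{sec:example}

One might suspect that the hypotheses imply the ULLN, so that our proof merely avoids mentioning it. They do not, even after the omitted assumption is restored in the form given in \cite{SERD}.

\begin{itemize}
\item[\textbf{A3}] For each $\theta$ there are $\tau>0$, $\mathcal F_t$-measurable variables $B_t$, and a non-random function $h$ with $h(y)\downarrow h(0)=0$ as $y\downarrow0$, such that almost surely
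\[
|\ell_t(s)-\ell_t(\theta)|\le B_t\,h(|s-\theta|)\ \text{ for }|s-\theta|\le\tau,\ t\ge1,
\qquad \limsup_T\frac1{A_T}\sum_{t=1}^T\mathbb E_{t-1}B_t<\infty .
\]
The exceptional null set is allowed to vary with $\theta$.
\end{itemize}

\paragraph{The model.} Let $U$ be uniform on $[2,3]$, let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs, independent of $U$, and observe $Y_t=(U,\varepsilon_t)$. Take $\Theta=[-1,4]$ with the uniform prior, $A_T=T$, and
\[
\ell_t(\theta)=\theta^2+\varepsilon_t\,\phi_t(\theta-U),\qquad \phi_t(x)=\tfrac12(1-t|x|)_+\cos(4^t\pi x).
\]

\begin{proposition}\label{prop:example}
This model satisfies A1--A12, but almost surely
\[
\liminf_T\ \sup_{\theta\in\Theta}|\bar L_T(\theta)-\bar L_T^*(\theta)|\ge\tfrac14 .
\]
\end{proposition}

The verification is in Appendix~\ref{app:example}. The oscillations accumulate at the random point $U$, which any fixed $\theta$ misses almost surely. Thus the ULLN as printed in \cite[Lemma 1]{SERD} needs a stronger form of A3. The example says nothing against versions in which one null set serves all $\theta$. Theorem~\ref{thm:bvm} is unaffected by this issue, and it applies to the example.

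\section{Conclusion}\label{sec:conclusion}

The BvM theorem for prequential posteriors follows from a scalar martingale strong law and one Taylor formula. Bounding the quadratic term from above gives consistency, and bounding it from below gives the dominating function for the Laplace integral. No bracketing, covering argument or uniform convergence of the empirical loss is involved, and there is one assumption fewer to verify. The hypotheses on smoothness and separation remain those of \cite{SERD}. Checking them for deep generative forecasting models is a separate problem, which we have not addressed.

\appendix

\section{Proofs of the results leading to the BvM theorem}\label{app:proofs}

Besides calculus and dominated convergence, we use two textbook facts \cite[Chapter 12]{Williams}. A martingale bounded in $L^2$ converges almost surely. If $0<A_t\uparrow\infty$ and $\sum_t x_t/A_t$ converges, then $A_T^{-1}\sum_{t\le T}x_t\to0$ (Kronecker's lemma).

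\subsection{Proof of Lemma \ref{lem:lln}}\label{app:lln}

\begin{proof}
By A2 each $v_t$ is finite, so $\sup_\Theta|\ell_t|$ is $P_t$-integrable. By A6 and dominated convergence, each $\ell_t^*$ is almost surely continuous. Hence so is the uniform limit $\bar L^*$ in A4.

Next, A2(b) implies A2(a). Put $V_t=1+v_1+\dots+v_t$. Since $A_t\ge A_1>0$, condition (b) gives a finite random $M$ with $V_t^{1+\epsilon}\le MA_t^2$ for all $t$, and so
\[
\sum_{t\ge1}\frac{v_t}{A_t^2}\le M\sum_{t\ge1}\frac{V_t-V_{t-1}}{V_t^{1+\epsilon}}\le M\int_1^\infty\frac{du}{u^{1+\epsilon}}<\infty .
\]
In either case, then, the predictable sequence $S_t=\sum_{u\le t}v_u/A_u^2$ is almost surely bounded.

Fix $\theta$. For $k\in\mathbb N$, the martingale differences
\[
X_t=\mathbf 1\{S_t\le k\}\,\frac{\ell_t(\theta)-\ell_t^*(\theta)}{A_t}
\qquad\text{satisfy}\qquad
\sum_t\mathbb EX_t^2\le\mathbb E\sum_t\mathbf 1\{S_t\le k\}\frac{v_t}{A_t^2}\le k,
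\]
so $\sum_tX_t$ converges almost surely. On almost every path there is a $k$ for which all the indicators equal $1$. Kronecker's lemma now gives $\bar L_T(\theta)-\bar L_T^*(\theta)\to0$, and A4 finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:consistency}}\label{app:consistency}

\begin{proof}
Fix a path on which the assumptions hold, $\bar L^*$ is continuous, and $\bar L_T\to\bar L^*$ at every point of $\Theta\cap\mathbb Q^p$. By Lemma~\ref{lem:lln}, almost every path qualifies. Take $T$ large enough that $\hat\theta_T\in E$.

The gradient of $\bar L_T$ vanishes at the interior minimizer $\hat\theta_T$. For each $\theta\in E$, Taylor's formula therefore gives a point $\xi$ on the segment from $\hat\theta_T$ to $\theta$ with
\begin{equation}\label{eq:taylor}
\bar L_T(\theta)-\bar L_T(\hat\theta_T)=\tfrac12(\theta-\hat\theta_T)^\top\bar L_T''(\xi)\,(\theta-\hat\theta_T).
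\end{equation}
Put $\eta_T=\|\bar L_T''(\theta^*)-H^*\|$, which tends to $0$ by A10. By A9 and the convexity of $E$, there is a $K$, independent of $T$, such that
\begin{equation}\label{eq:hessian}
\|\bar L_T''(\xi)-H^*\|\le\eta_T+K|\xi-\theta^*|\qquad\text{for all }\xi\in E .
\end{equation}
Since $E$ is bounded, these Hessians have norm at most $2C$ for some $C$ independent of $T$. Thus, for all $r,s\in E\cap\mathbb Q^p$,
\begin{equation}\label{eq:key}
\bar L_T(s)\le\bar L_T(\hat\theta_T)+C|s-\hat\theta_T|^2\le\bar L_T(r)+C|s-\hat\theta_T|^2 .
\end{equation}

Let $\theta_0\in\Theta$ be the limit of a subsequence of $(\hat\theta_T)$. Along that subsequence, \eqref{eq:key} yields
\[
\bar L^*(s)\le\bar L^*(r)+C|s-\theta_0|^2 .
\]
Both $\theta_0$ and $\theta^*$ lie in the closure of the open set $E$, so we may let $s\to\theta_0$ and $r\to\theta^*$ through $E\cap\mathbb Q^p$. This gives $\bar L^*(\theta_0)\le\bar L^*(\theta^*)$, and hence $\theta_0=\theta^*$ by A7. As $\Theta$ is compact, $\hat\theta_T\to\theta^*$.
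\end{proof}

\subsection{Proof of Theorem \ref{thm:bvm}}\label{app:bvm}

\begin{proof}
Fix a path as in the preceding proof on which A8 and A12 also hold. We know that $\hat\theta_T\to\theta^*$. For $x\in\mathbb R^p$, write $\theta_x=\hat\theta_T+x/\sqrt{A_T}$ and define
\[
g_T(x)=\pi(\theta_x)\,e^{-\{L_T(\theta_x)-L_T(\hat\theta_T)\}},\qquad g(x)=\pi(\theta^*)\,e^{-x^\top H^*x/2},
\]
with $g_T(x)=0$ if $\theta_x\notin\Theta$. We show that $g_T\to g$ in $L^1(\mathbb R^p)$.

Let $\lambda>0$ be the least eigenvalue of $H^*$. Choose $\delta>0$ so small that $2K\delta\le\lambda/4$, that $B_{2\delta}(\theta^*)\subseteq E$, and that the prior density is at most $2\,\pi(\theta^*)$ on this ball. Take $T$ so large that $|\hat\theta_T-\theta^*|<\delta$ and $\eta_T\le\lambda/4$. By \eqref{eq:hessian}, every eigenvalue of $\bar L_T''$ is then at least $\lambda/2$ on $B_{2\delta}(\theta^*)$.

If $|x|<\delta\sqrt{A_T}$, the segment from $\hat\theta_T$ to $\theta_x$ lies in that ball. By \eqref{eq:taylor}, it contains a point $\xi$ with
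\[
g_T(x)=\pi(\theta_x)\,e^{-x^\top\bar L_T''(\xi)x/2}\le2\,\pi(\theta^*)\,e^{-\lambda|x|^2/4}.
\]
For fixed $x$, both $\theta_x$ and $\xi$ tend to $\theta^*$, so $g_T(x)\to g(x)$ by A8 and \eqref{eq:hessian}. Dominated convergence gives $g_T\mathbf 1\{|x|<\delta\sqrt{A_T}\}\to g$ in $L^1$.

For the remaining $x$, A12 provides $c>0$ such that $L_T(\theta)-L_T(\hat\theta_T)\ge cA_T$ on $\Theta\setminus B_\delta(\hat\theta_T)$ for all large $T$. Changing variables back to $\theta$,
\[
\int_{|x|\ge\delta\sqrt{A_T}}g_T(x)\,dx\le A_T^{p/2}e^{-cA_T}\int_\Theta\pi(\theta)\,d\theta\longrightarrow0 .
\]
Hence $g_T\to g$ in $L^1$.

Integrating, we obtain
\[
A_T^{p/2}e^{L_T(\hat\theta_T)}z_T=\int g_T\longrightarrow\int g=\frac{\pi(\theta^*)\,(2\pi)^{p/2}}{(\det H^*)^{1/2}}>0,
\]
which is \eqref{eq:laplace}. It follows that $q_T=g_T/\int g_T\to g/\int g$ in $L^1$, which is \eqref{eq:tv}. Finally, once $|\hat\theta_T-\theta^*|<\epsilon/2$, the posterior mass outside $B_\epsilon(\theta^*)$ is at most $\int_{|x|\ge\epsilon\sqrt{A_T}/2}q_T(x)\,dx$. This tends to $0$ by \eqref{eq:tv}, which proves \eqref{eq:conc}.
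\end{proof}

\section{Remarks on the conventions}\label{app:conventions}

\paragraph{The normalizing sequence.} Appendix A.1 of \cite{SERD} takes $A_T$ to be increasing and predictable. Divergence is also necessary. With $\Theta=[-1,1]$, a uniform prior, $\ell_t(\theta)=2^{-t}\theta^2$ and $A_T=1-2^{-T}$, we have $\bar L_T(\theta)=\theta^2$ and A1--A12 hold, but the posterior does not concentrate.

\paragraph{The set $E$.} For losses defined on $\Theta$, A9 presupposes $E\subseteq\Theta$. Suppose instead that the losses extend beyond $\Theta$ and that $E$ may do so too. One must then require $\theta^*$ to be interior to $\Theta$, since $\Theta=[0,1]$ and $\ell_t(\theta)=\theta^2$ give a half-normal limit. With this requirement the theorem still holds, as follows.

Intersect $E$ with an open ball containing $\Theta$, so that \eqref{eq:hessian} again bounds the Hessians on $E$. Apply Lemma~\ref{lem:lln} on a fixed countable dense set $D\subseteq\Theta$ containing $\Theta\cap\mathbb Q^p$. Choose $r_0\in\mathbb Q^p$ and a rational $a>0$ with $r_0,r_0+ae_1,\dots,r_0+ae_p\in E\cap\Theta$, where the $e_i$ are the coordinate vectors. Taylor's formula gives
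\[
a\,\partial_i\bar L_T(r_0)=\bar L_T(r_0+ae_i)-\bar L_T(r_0)+O(1)=O(1).
\]
The gradients are therefore bounded uniformly in $T$ at $r_0$, and hence on $E$. So \eqref{eq:key} holds for $r,s\in D\cap E$, with a new constant and with exponent $1$ in place of $2$. Since $D\cap E$ is dense in $\Theta\cap E$, consistency follows as before. We may then replace $E$ by a small ball around $\theta^*$ and apply Theorem~\ref{thm:bvm}.

\paragraph{Measurability of the minimizer.} Appendix~\ref{app:proofs} applies to any minimizers satisfying A11 and A12, measurable or not. It also shows that the minimizer is unique for large $T$. Indeed, A12 excludes a second minimizer outside $B_\delta(\hat\theta_T)$, while \eqref{eq:taylor} and the eigenvalue bound exclude one inside. Thus $\hat\theta_T$ eventually equals the vector whose $j$th coordinate, for each $j$, is the least $j$th coordinate of any minimizer. That coordinate is at most $a$ exactly when
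\[
\inf\{L_T(\theta):\theta\in\Theta,\ \theta_j\le a\}=\inf_\Theta L_T .
\]
By continuity, both infima can be taken over fixed countable sets. The vector is therefore measurable, and it can serve as the estimator in the theorem.

\section{Verification of the example}\label{app:example}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
The losses are continuous and uniformly bounded, and $\ell_t^*(\theta)=\theta^2$. Hence A1, A2 and A4--A8 hold with $\theta^*=0$. We have $\bar L_T(\theta)=\theta^2$ on $[-1,1]$ and $\bar L_T\ge1/2$ on $[1,4]$. So $\hat\theta_T=0$, and A9--A12 hold with $E=(-1,1)$ and $H^*=2$.

For A3, fix $\theta$, take $h(y)=y$ and any $\tau>0$, and put
\[
B_t=8+\sup_{s\ne\theta}\frac{|\phi_t(s-U)-\phi_t(\theta-U)|}{|s-\theta|}.
\]
Then $|\ell_t(s)-\ell_t(\theta)|\le B_t|s-\theta|$ on $\Theta$. Since $\phi_t$ is Lipschitz, $B_t$ is a bounded measurable function of $U$, so $\mathbb E_{t-1}B_t=B_t$ for $t\ge2$. Almost surely $\rho=|\theta-U|>0$. For $t\ge2/\rho$, the function $\phi_t(s-U)$ vanishes when $|s-\theta|\le\rho/2$. As $|\phi_t|\le1/2$, this gives $B_t\le8+1/\rho$ for such $t$, which proves A3.

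Now define $b_k\in\{0,1\}$ by $\varepsilon_k=(-1)^{b_k}$. Put $m=\lfloor\sqrt T\rfloor$ and $x_T=\sum_{k>m}b_k4^{-k}$, so that $0\le x_T\le4^{-m}$ and $U+x_T\in\Theta$. For $t>m$,
\[
4^t\pi x_T\equiv\pi b_t+\pi\sum_{k>t}b_k4^{t-k}\pmod{2\pi},
\]
and the last term lies in $[0,\pi/3]$. Hence $\varepsilon_t\cos(4^t\pi x_T)\ge1/2$. Bounding each of the first $m$ terms $\varepsilon_t\phi_t(x_T)$ below by $-1/2$, we get
\[
\bar L_T(U+x_T)-\bar L_T^*(U+x_T)=\frac1T\sum_{t=1}^T\varepsilon_t\phi_t(x_T)\ge\frac{T-m}{4T}\,(1-T4^{-m})-\frac m{2T}\longrightarrow\frac14 .\qedhere
\]
\end{proof}

\end{document}
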